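# Learning the closest product state in subexponential time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given copies of an $n$-qudit state $\rho$, we seek a pure product state whose fidelity with $\rho$ is within $\varepsilon$ of the optimum, $\mathrm{OPT}$. Bakshi et al. solved this for qubits in time $n^{\mathrm{poly}(1/\varepsilon)}$. Bao, Helsen and Nguyen reduced the time to $\mathrm{poly}(n,d)\,2^{\tilde O(\varepsilon^{-8})}$. We give an algorithm that uses $\mathrm{poly}(n,d,1/\varepsilon)$ copies and runs in time $\mathrm{poly}(n,d)\,2^{\tilde O(\varepsilon^{-2/3})}$.

The same algorithm runs in time $\mathrm{poly}(n,d,1/\varepsilon)\,2^{\tilde O(1/\mathrm{OPT})}$. It is therefore fully polynomial at every constant fidelity, which was previously known above $5/6$. The dependence on $\mathrm{OPT}$ is optimal up to logarithms under the quantum exponential time hypothesis. Lowering the power $2/3$ would give a subexponential-time approximation scheme for the spectral norm of symmetric 3-tensors.

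## 1 Introduction

How much of a many-body state can be explained without entanglement? A natural measure is its largest fidelity with a product state. The maximizer is the best pure mean-field description of the system. For pure states, the maximum determines the geometric measure of entanglement [WG03].

Bakshi, Bostanci, Kretschmer, Landau, Li, Liu, O'Donnell and Tang [BBK+24] showed that a near-maximizer can be learned in polynomial time at any fixed accuracy. They also showed that the task is NP-hard at inverse-polynomial accuracy. Their results leave a quantitative question open:

> *How does the cost of finding the closest product state depend on the accuracy, and on how close that state is?*

**Problem 1.1.** Given $\varepsilon\in(0,1)$ and copies of an arbitrary state $\rho$ on $(\mathbb C^d)^{\otimes n}$, output a description of a pure product state $\pi$ with
$$\langle\pi|\rho|\pi\rangle\ge \mathrm{OPT}-\varepsilon,\qquad \mathrm{OPT}=\max_{\pi'\text{ product}}\langle\pi'|\rho|\pi'\rangle .$$

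### 1.1 Results

**Theorem 1.2 (Main theorem).** There is an algorithm that measures $\mathrm{poly}(n,d,1/\varepsilon)$ copies of $\rho$ one at a time, using $\mathrm{poly}(n,d,1/\varepsilon)$ gates. With probability at least $0.99$, it solves Problem 1.1 and estimates $\mathrm{OPT}$ within $\varepsilon$ in time
$$\mathrm{poly}(n,d,1/\varepsilon)\cdot\exp\left(O\left(\min\left\{\frac1\eta\log^2\frac2\eta,\ \frac{\sqrt\eta}{\varepsilon}\log^6\frac2\varepsilon\right\}\right)\right),\qquad \eta=\max\{\mathrm{OPT},\varepsilon\}.$$
For every $\rho$, this is at most $\mathrm{poly}(n,d)\exp\big(O(\varepsilon^{-2/3}\log^5(2/\varepsilon))\big)$.

The algorithm is not told $\mathrm{OPT}$, and all polynomials have absolute constant degree. We have not optimized these degrees. The improvement is in the superpolynomial factor.

| | Promise | Time |
|---|---|---|
| [BBK+24] | $d=2$ | $n^{\mathrm{poly}(1/\varepsilon)}$ |
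| [CC26] | none | $(n/\varepsilon)^{O(\varepsilon^{-2}+d)}$ |
| [BHN26] | none | $\tilde O(n^3d^2)\,2^{\tilde O(\varepsilon^{-8})}$ |
| **Theorem 1.2** | none | $\mathrm{poly}(n,d)\,2^{\tilde O(\varepsilon^{-2/3})}$ |
| [BBK+24] | $d=2$, $\mathrm{OPT}>5/6+\varepsilon$ | $\tilde O(n^2/\varepsilon)$ |
| **Theorem 1.2** | $\mathrm{OPT}=\Omega\big((\log\log n)^2/\log n\big)$ | $\mathrm{poly}(n,d,1/\varepsilon)$ |

**Computational lower bounds.** Bakshi et al. asked how far the threshold $5/6$ can be lowered. The last row of the table and part (a) below place the answer at $1/\log n$, up to a factor $(\log\log n)^2$.

**Theorem 1.3 (Hardness).** The following hold already for qubits.

(a) If Problem 1.1 can be solved in quantum time $\mathrm{poly}(n,1/\varepsilon)\,2^{o(1/\mathrm{OPT})}$, then the quantum exponential time hypothesis (ETH) is false.

(b) Suppose it can be solved in quantum time $\mathrm{poly}(n)\,2^{O(\varepsilon^{-c})}$ with $0<c<2/3$. Then, for every constant $\gamma>0$, the spectral norm of a complex symmetric $m\times m\times m$ tensor can be approximated within a factor $1+\gamma$ in quantum time $2^{O(m^{3c/2})}$.

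We know of no algorithm as fast as the one in (b). Even for spiked random tensors, the known tradeoffs reach constant-factor accuracy only at essentially exponential time [WEM19]. Still, (b) is only a reduction, and we do not derive the optimality of $2/3$ from ETH.

### 1.2 Related work

**Agnostic tomography.** The model is due to Grewal, Iyer, Kretschmer and Liang [GIKL24]. Bao, Helsen and Nguyen [BHN26] obtained fixed-parameter tractability for Problem 1.1, and extended the high-fidelity learner to qudits. Their copy complexity is exponential in $\mathrm{poly}(1/\varepsilon)$. Cedillo Vayson de Pradenne and Cotler [CC26] learn matrix product states (MPS) properly from polynomially many copies, by first replacing $\rho$ with an explicit proxy. We use that strategy too. Our proxy comes from the sequential compression of [CPF+10], whose agnostic analysis is in [BBK+24, Appendix B].

**Polynomial optimization.** From [BBK+24] we take the tangent parametrization, the idea of optimizing a polynomial around a "root" state, and the use of spectral truncation to find the few directions that must be guessed. Several other ingredients are classical:

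- Lemma 3.2 is a Kakutani-type Hellinger argument.
- Lemma 4.3 combines Lyapunov–Schmidt reduction with Taylor truncation in a complex domain, in the spirit of [Bar16].
- Section 6 uses the Gaussian shift from the Pajor–Talagrand proof of the dual Sudakov inequality [LT91]. It also uses random directions as in Milman's proof of Dvoretzky's theorem.

**Hardness.** Unary encodings of tensors into qubits appear in [BBK+24]. The clique tensor is standard [MS65, FL18]. Chen, Gong, Haferkamp and Quek [CGHQ25] derive low-degree hardness for Problem 1.1 from tensor PCA.

## 2 Technical overview

**Making the problem classical.** Polynomially many measurements give an MPS $\psi$, with one extra purifying site, that reproduces all product fidelities of $\rho$. It remains to maximize $|\langle\psi|x\rangle|$ over product states $x$. Call the maximum $\sigma$, so that $\sigma^2\approx\mathrm{OPT}$.

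We give two algorithms. One costs $\exp\tilde O(\sigma^{-2})$ times a polynomial in $1/\varepsilon$. The other costs $\exp\tilde O(1/\delta)$ for error $\delta$ in the overlap, and $\delta\approx\varepsilon/\sigma$ suffices. The costs meet at $\sigma=\varepsilon^{1/3}$.

**Finding a root.** Both algorithms first simulate random measurements of $\psi$, site by site. Before each measurement they record the top eigenvector of the conditional marginal. With probability $\Omega(\sigma^2)$, these vectors differ from the optimizer by a total squared angle of $O(\log(2/\sigma))$.

**High accuracy.** A random perturbation followed by one best-response step moves the root to within a small constant distance of the optimizer. There, the stationarity equations become a contraction once $O(\sigma^{-2})$ parameters are fixed. The objective is analytic in those parameters. It can thus be replaced by a polynomial of degree $O(\log(1/\varepsilon))$ in $O(\sigma^{-2})$ variables.

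**Low fidelity.** After guessing the largest angles to the root, we must maximize a polynomial over a Euclidean ball. Spectral truncation would require guessing about $\delta^{-2}$ coordinates. We instead cover the ball by $\exp\tilde O(1/\delta)$ convex cells, on each of which the polynomial is nearly quadratic. The quadratic need not be concave. We repair this by spending any unused norm on a random direction in its top eigenspace.

### 2.1 Notation

We write $|v|$ for the Euclidean norm. A product state is $x=x_1\otimes\cdots\otimes x_N$ with unit vectors $x_i\in\mathbb C^{d_i}$. The vector $x_{-i}$ omits the $i$th factor.

A vector $\psi$ is *explicit* if it is given as an open-boundary MPS, and $\mathrm{poly}(\psi)$ means polynomial in the size of that description. Contractions with product vectors, one-site marginals, and expectations of product operators all cost $\mathrm{poly}(\psi)$. Classical time counts real arithmetic operations, with eigendecompositions and Gaussian samples available at polynomial cost.

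Let $\sigma=\sigma(\psi)=\max_x|\langle\psi|x\rangle|$. Each factor of a maximizer $x$ is optimal given the others, so
$$\langle x_{-i}|\psi\rangle=\langle x|\psi\rangle\,x_i. \tag{1}$$

Theorems 4.1 and 5.2 allow $|\psi|\le1$. In proving them we assume $|\psi|=1$, since normalizing a nonzero $\psi$ increases $\sigma$ and scaling back shrinks the error. Overlaps can be computed exactly, so success probabilities can be amplified by repeating and keeping the best output.

The standard complex Gaussian has $\mathbb E\,gg^\dagger=I$. For a unit vector $v$ and an integer $s\ge1$, let $\nu_v^s$ be the law with density $|\langle v|g\rangle|^{2s}/s!$ relative to it. A sample is $g_0v+g^\perp$. Here $g_0$ has uniform phase, $|g_0|^2\sim\mathrm{Gamma}(s+1)$, and $g^\perp$ is an independent standard Gaussian in $v^\perp$.

## 3 Parametrization of product states

For product states $\varphi$ and $x$, define $\theta_i\in[0,\pi/2]$ by $\cos\theta_i=|\langle\varphi_i|x_i\rangle|$, and put
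$$\Delta(\varphi,x)=\sum_i\sin^2\theta_i,\qquad d_{\tan}(\varphi,x)^2=\sum_i\tan^2\theta_i .$$

### 3.1 Sampling a root

> **Algorithm 3.1 (Root sampling).**
>
> **Input:** An explicit unit vector $\psi$.
>
> **Output:** A product state $\varphi$.
>
> **Procedure:** For $i=1,\dots,N$:
> 1. Let $\mu_i$ be the normalized marginal of $\langle g_1\otimes\cdots\otimes g_{i-1}|\psi\rangle$ on site $i$.
> 2. Let $\varphi_i$ be a top eigenvector of $\mu_i$.
> 3. Draw $g_i$ with density $p_i=\langle g_i|\mu_i|g_i\rangle$ relative to the standard Gaussian.

The law in step 3 is a mixture of the laws $\nu_v^1$ over eigenvectors $v$ of $\mu_i$. The algorithm therefore takes time $\mathrm{poly}(\psi)$.

**Lemma 3.2.** Fix a product state $x$ with $|\langle\psi|x\rangle|\ge\alpha>0$. With probability at least $\alpha^2/4$, Algorithm 3.1 outputs $\varphi$ with $\Delta(\varphi,x)\le68\log(2/\alpha)$.

*Proof.* Expectations in this proof are over standard Gaussians. Put $q_i=|\langle g_i|x_i\rangle|^2$ and $b_i=\mathbb E_{g_i}\sqrt{p_iq_i}\in(0,1]$. Note that $b_i$ depends only on $g_1,\dots,g_{i-1}$.

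Fix those earlier vectors, and let $Y=\mu_i-x_ix_i^\dagger$. Its eigenvalues $\lambda_j$ sum to zero. Hence $Z=p_i-q_i$ is distributed as $\sum_j\lambda_j(E_j-1)$, for independent unit exponentials $E_j$. It follows that
$$\mathbb EZ^2=\|Y\|_F^2,\qquad \mathbb EZ^4=3\|Y\|_F^4+6\sum_j\lambda_j^4\le9\|Y\|_F^4.$$
Also $\mathbb Ep_i^2,\mathbb Eq_i^2\le2$. By Hölder's inequality,
$$\|Y\|_F^2\le\|\sqrt{p_i}-\sqrt{q_i}\|_{L^2}\,\|\sqrt{p_i}+\sqrt{q_i}\|_{L^4}\,\|Z\|_{L^4}\le\sqrt{2-2b_i}\cdot2^{5/4}\sqrt3\,\|Y\|_F .$$
Thus $\|Y\|_F^2\le34(1-b_i)$. Since $\varphi_i\varphi_i^\dagger$ is a nearest pure state to $\mu_i$ in Frobenius norm,
$$2\sin^2\theta_i=\|\varphi_i\varphi_i^\dagger-x_ix_i^\dagger\|_F^2\le4\|Y\|_F^2.$$
Summing over $i$ gives $\Delta(\varphi,x)\le68\log(1/\prod_ib_i)$.

Now let $g=\bigotimes_ig_i$, and consider the densities $P=\prod_ip_i=|\langle g|\psi\rangle|^2$ and $Q=\prod_iq_i=|\langle g|x\rangle|^2$. We have
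$$\mathbb E\sqrt{PQ}\ge|\mathbb E\langle\psi|g\rangle\langle g|x\rangle|\ge\alpha.$$
Integrating out $g_N,\dots,g_1$ in turn shows that $\sqrt{PQ}/\prod_ib_i$ has expectation $1$. So the complement of the event $\mathcal G=\{\prod_ib_i\ge\alpha/2\}$ contributes at most $\alpha/2$ to $\mathbb E\sqrt{PQ}$. By Cauchy–Schwarz,
$$\alpha/2\le\mathbb E[\mathbf 1_{\mathcal G}\sqrt{PQ}]\le(\mathbb E[\mathbf 1_{\mathcal G}P])^{1/2}.$$
The algorithm samples from $P$, so it lands in $\mathcal G$ with probability at least $\alpha^2/4$. ∎

### 3.2 Charts and their derivatives

Given a root $\varphi$, choose local bases in which $\varphi_i=|0\rangle$. Write $z=(z_1,\dots,z_N)\in\mathbb C^m$, where $z_i\perp|0\rangle$ and $m=\sum_i(d_i-1)$.

**Definition 3.3.** A *chart* is a pair $(c,R)$ with $c\in[0,1]^N$ and $R>0$. Put $A=\sum_i(1-c_i^2)$ and
$$X(z)=\bigotimes_i(c_i|0\rangle+z_i),\qquad f_{c,R}(z)=e^{(A-R)/2}\langle\psi|X(z)\rangle .$$
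The chart is *$L$-bounded* if $A,R\le L$.

If $|z|^2\le R$, then $1+t\le e^t$ gives $|X(z)|^2\le e^{R-A}$. Whenever $X(z)\neq0$, it follows that
$$\frac{|\langle\psi|X(z)\rangle|}{|X(z)|}\ge|f_{c,R}(z)|. \tag{2}$$

The next lemma bounds each derivative, on the whole ball, by a single quadratic form of small trace.

**Lemma 3.4.** Let $(c,R)$ be $L$-bounded with $L\ge1$, and let $k\in\{1,2,3\}$. In time $\mathrm{poly}(\psi)$ we can compute $M_k\succeq0$ on $(\mathbb C^m)^{\otimes k}$ with $\operatorname{tr}M_k=O(L^{2k})$ such that
$$|D^kf_{c,R}(z)[u,\dots,u]|^2\le\langle u^{\otimes k}|M_k|u^{\otimes k}\rangle\qquad\text{for all }u\text{ and all }|z|^2\le R .$$

*Proof.* Let $t=1/L$ and $b_i=\sqrt{c_i^2+t(1-c_i^2)}$, so that $b_i\ge\max\{c_i,\sqrt t\}$. The vector $Y(z)=\bigotimes_i(b_i|0\rangle+\sqrt{1+t}\,z_i)$ satisfies
$$|Y(z)|^2\le e^{(1+t)R-(1-t)A}\le e^{R-A+2}.$$

A coordinate of $z$ is a pair $(i,a)$ with $a\ne0$. For a $k$-tuple $I$ of coordinates on distinct sites, define a product operator $O_I$ as follows. For each $(i,a)$ in $I$, it acts on site $i$ as $b_i^{-1}|a\rangle\langle0|$. On every other site it acts as
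$$\frac{c_i}{b_i}|0\rangle\langle0|+\frac{1}{\sqrt{1+t}}\sum_{a\ne0}|a\rangle\langle a|.$$
If $I$ repeats a site, set $O_I=0$.

Then $\partial_IX(z)=O_IY(z)$. By Cauchy–Schwarz, the required inequality holds for the Gram matrix $(M_k)_{IJ}=e^2\langle\psi|O_JO_I^\dagger|\psi\rangle$. Its entries are expectations of product operators, so they can be computed.

The operator $\sum_IO_IO_I^\dagger$ is diagonal. On a basis string with $j$ nonzero symbols, at most $j^k$ tuples contribute, each at most $t^{-k}(1+t)^{k-j}$. Therefore
$$\operatorname{tr}M_k\le e^2(2/t)^k\max_j j^ke^{-tj/2}=O(t^{-2k}).\qquad∎$$

## 4 Constant-fidelity product state learning

**Theorem 4.1.** Suppose we are given an explicit $\psi$ with $|\psi|\le1$, a number $0<\alpha\le\sigma(\psi)$, and $\varepsilon\in(0,1)$. With probability at least $1/2$, we can find a product state $x$ with $|\langle\psi|x\rangle|^2\ge\sigma^2-\varepsilon$ in time
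$$\mathrm{poly}(\psi,1/\varepsilon)\exp\big(O(\alpha^{-2}\log^2(2/\alpha))\big).$$

Throughout this section, $\kappa=1/100$.

### 4.1 Sharpening the root

Let $s=\lceil48/(\kappa\alpha)^2\rceil$. Given $\varphi$, draw independent samples $y_i\sim\nu^s_{\varphi_i}$. Let $\varphi_i'$ be the normalization of $u_i=\langle y_{-i}|\psi\rangle$, chosen arbitrarily if $u_i=0$.

**Lemma 4.2.** Let $x$ be a maximizer with $\Delta(\varphi,x)\le L$, where $L\ge1$. Then $d_{\tan}(\varphi',x)\le\kappa$ with probability at least $\exp(-O(sL\log s))$.

*Proof.* We first analyze the ideal experiment $y_i\sim\nu^s_{x_i}$, and then change measure.

*The ideal experiment.* Let $Q_i=I-x_ix_i^\dagger$. Rescaling the $y_i$ changes $\varphi'$ only by phases, so we may take $y_i=x_i+\xi_i$ with $\xi_i=g^\perp/g_0$. Since $\mathbb E|g_0|^{-2}=1/s$, we have $\mathbb E\xi_i=0$ and $\mathbb E\,\xi_i\xi_i^\dagger=Q_i/s$.

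Let $W_k$ be the probability that exactly $k$ of the commuting projectors $Q_i$ accept $\psi$. By (1), $W_1=0$. Independence gives
$$\mathbb E\sum_i|Q_iu_i|^2=\sum_{k\ge2}ks^{1-k}W_k\le\frac2s,\qquad \mathbb E|\langle y|\psi\rangle-\langle x|\psi\rangle|^2=\sum_{k\ge2}s^{-k}W_k\le\frac1{s^2}.$$
As $\xi_i$ is independent of $u_i$, we also have $\mathbb E\sum_i|\langle\xi_i|u_i\rangle|^2\le2/s^2$.

With probability at least $1/2$, none of these three quantities exceeds six times its bound. In that case, for every $i$,
$$|\langle x_i|u_i\rangle|=|\langle y|\psi\rangle-\langle\xi_i|u_i\rangle|\ge\alpha-6/s\ge\alpha/2.$$
Consequently
$$d_{\tan}(\varphi',x)^2=\sum_i\frac{|Q_iu_i|^2}{|\langle x_i|u_i\rangle|^2}\le\frac{48}{s\alpha^2}\le\kappa^2.$$

*Changing measure.* Put $a=\sin^2\theta_i$, where $\theta_i$ is the angle between $\varphi_i$ and $x_i$. With $g_1$ an independent standard complex Gaussian,
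$$\mathrm{KL}(\nu^s_{x_i}\|\nu^s_{\varphi_i})=s\,\mathbb E\log\frac{|g_0|^2}{|\sqrt{1-a}\,g_0+\sqrt a\,g_1|^2}=s\,\mathbb E\log\frac{|g_0|^2}{\max\{(1-a)|g_0|^2,\ a|g_1|^2\}} .$$
The second equality is Jensen's formula, applied to the phase of $g_1$.

If $a\le1/2$, this is at most $-s\log(1-a)\le2sa$. If $a>1/2$, it is at most $s(2+\log(s+1))$, because $\mathbb E\log|g_0|^2\le\log(s+1)$ and $\mathbb E\log|g_1|^2>-1$. So the divergence between the two product laws is $K=O(sL\log s)$.

An event with ideal probability $p\ge1/2$ and actual probability $q$ satisfies $K\ge p\log(1/q)-\log2$, by data processing. Hence $q\ge e^{-2K}/4$. ∎

### 4.2 Local optimization

We use Renegar's decision procedure [Ren92]. It decides whether $l$ polynomial inequalities in $k$ real variables, of degree at most $D$ and with $B$-bit integer coefficients, have a common solution. Its running time is $\mathrm{poly}(B)(lD)^{O(k)}$.

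**Lemma 4.3.** Suppose the root is within tangent distance $\kappa$ of a maximizer. Then we can find a product state with squared overlap at least $\sigma^2-\varepsilon$ in time $\mathrm{poly}(\psi,1/\varepsilon)\exp(O(\alpha^{-2}\log(2/\alpha)))$. The time bound holds for any root.

*Proof.* Let
$$f(z)=\Big\langle\psi\Big|\bigotimes_i(|0\rangle+z_i)\Big\rangle,\qquad F(z)=\frac{|f(z)|^2}{\prod_i(1+|z_i|^2)}.$$
Then $F(z)$ is the squared overlap of the product state described by $z$. It has a global maximizer $z^*$ with $|z^*|\le\kappa$ and $|f(z^*)|\ge\alpha$. Moreover, $F$ is $1$-Lipschitz. Indeed, the states described by $z$ and $\tilde z$ have trace distance at most $(\sum_i\sin^2\theta_i)^{1/2}$, and $\sin\theta_i\le|z_i-\tilde z_i|$.

*Step 1: few parameters determine $z^*$.* Put $p(z)=\overline{\nabla f(z)}$. Apply Lemma 3.4 with all $c_i=1$ and $R=1$. It gives $\Gamma\succeq0$ of trace $O(1)$ with $p(z)p(z)^\dagger\preceq\Gamma$ for $|z|\le1$.

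Let $U:\mathbb C^r\to\mathbb C^m$ be an isometry onto the span of the eigenvectors of $\Gamma$ with eigenvalue above $(\kappa\alpha)^2$. Let $P=I-UU^\dagger$. Then $r=O(\alpha^{-2})$, and
$$|Pp(z)|\le\kappa\alpha\qquad\text{for }|z|\le1. \tag{3}$$

Let $v=p(z^*)/\overline{f(z^*)}$. Stationarity of $F$ says that $z_i^*=(1+|z_i^*|^2)v_i$. In particular, $|v|\le\kappa$.

A bar over a polynomial will conjugate its coefficients, and a dot will denote the bilinear product. For $\theta=(w,\beta)\in\mathbb C^r\times\mathbb C$, define the polynomial map
$$S(z,z';\theta)_i=(1+z_i\cdot z_i')\Big(\kappa Uw+\frac\beta\alpha P\nabla\bar f(z')\Big)_i .$$
Set $\theta^*=\big(U^\dagger v/\kappa,\ \alpha/\overline{f(z^*)}\big)$. Then $|\theta^*|\le\sqrt2$ and $S(z^*,\overline{z^*};\theta^*)=z^*$.

*Step 2: a holomorphic contraction.* Give pairs the norm $\max\{|z|,|z'|\}$. For $|\theta|,|\theta'|\le4$, consider
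$$\mathcal S(z,z')=\big(S(z,z';\theta),\ \bar S(z',z;\theta')\big).$$
By (3), $\mathcal S$ maps the unit ball into the ball of radius $2\kappa\cdot4\sqrt2<1/8$. By Cauchy's estimate, it is $\frac14$-Lipschitz on the ball of radius $1/2$.

Let $D=\lceil\log_2(6/\varepsilon)\rceil$. Let $(Z,Z')$ be the $D$th iterate of $\mathcal S$ from the origin, viewed as a polynomial function of $(\theta,\theta')$. When $\theta'=\bar\theta$, we have $Z'=\bar Z$. At $(\theta^*,\overline{\theta^*})$, contraction gives $|Z-z^*|\le4^{-D}$.

*Step 3: truncation.* Define
$$h(\theta,\theta')=\frac{f(Z)\,\bar f(Z')}{\prod_i(1+Z_i\cdot Z_i')},$$
so that $h(\theta,\bar\theta)=F(Z)$. Since $|Z|,|Z'|\le1/8$, the numerator has modulus at most $e^{1/64}$ and the denominator has modulus at least $63/64$. So $h$ is holomorphic and bounded by $2$ on the ball of radius $4$.

On the ball of radius $2$, its homogeneous part of degree $k$ is therefore bounded by $2^{1-k}$. Its Taylor polynomial $h_D$ of degree $D$ has error at most $2^{1-D}$ there.

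Let $\hat\theta$ maximize the real polynomial $h_D(\theta,\bar\theta)$ over $|\theta|\le2$, up to error $2^{-D}$. The corresponding $Z$ satisfies
$$F(Z)\ge\sigma^2-4^{-D}-2\cdot2^{1-D}-2^{-D}\ge\sigma^2-\varepsilon .$$

*Step 4: running time.* Both $f$ and $\nabla f$ have arithmetic circuits of size $\mathrm{poly}(\psi)$. We compute $h_D$ by running the iteration on power series truncated at degree $D$. Each series has at most $(D+1)^{2r+2}$ coefficients, and the only denominator has constant term $1$.

By Cauchy's estimate, the coefficients of $h_D$ have modulus at most $2(r+1)^D$. We may thus round them to $\mathrm{poly}(r,D)$ bits. We find $\hat\theta$ with Renegar's procedure, bisecting first on the objective value and then on the $2r+2$ real coordinates.

The total time is $\mathrm{poly}(\psi)(kD)^{k}$ for some integer $k=O(\alpha^{-2})$. Finally, $D^k\le k!\,e^D$ and $e^D=\mathrm{poly}(1/\varepsilon)$. ∎

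*Proof of Theorem 4.1.* Sample a root, sharpen it, and apply Lemma 4.3. By Lemmas 3.2 and 4.2, one trial succeeds with probability $\exp(-O(\alpha^{-2}\log^2(2/\alpha)))$. Repeat and keep the best output. ∎

## 5 Agnostic learning of product states

### 5.1 From copies to an explicit state

This is the only quantum step.

**Lemma 5.1.** Using $\mathrm{poly}(n,d,1/\varepsilon)$ time and single-copy measurements, we can compute an explicit $\psi$ on $n+1$ sites with the following properties. With probability at least $0.995$, we have $|\psi|\le1$, and every $n$-site product state $\pi$ satisfies
$$\Big|\max_{|y|=1}|\langle\psi|\pi\otimes y\rangle|^2-\langle\pi|\rho|\pi\rangle\Big|\le\varepsilon/4 .$$

*Proof.* Let $\tau=\varepsilon^2/(300n)$ and $W_0=1$. For $j=1,\dots,n$, do the following.

1. Set $U_j=W_{j-1}\otimes I_d$ and $\omega_j=U_j\rho_{[j]}U_j^\dagger$, where $\rho_{[j]}$ is the marginal on the first $j$ sites.
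2. Compute a Hermitian estimate $\hat\omega_j$ with $\|\hat\omega_j-\omega_j\|_{\rm op}\le\tau$.
3. Let $V_j^\dagger$ be an isometry onto the span of the eigenvectors of $\hat\omega_j$ with eigenvalue above $2\tau$. Set $W_j=V_jU_j$.

Each retained eigenvector has $\omega_j$-weight above $\tau$, and $\operatorname{tr}\omega_j\le1$. So at most $1/\tau$ are retained. If none is retained, all later operators and $\psi$ are taken to be zero.

Each $V_j$ is implemented by a unitary in dimension $O(d/\tau)$, followed by measuring a success flag. The real and imaginary parts of an entry of $\omega_j$ are then means of bounded single-copy outcomes, where we record $0$ if a flag fails. By Hoeffding's inequality, polynomial resources make all estimates accurate with probability $0.995$.

The projectors $P_j=W_j^\dagger W_j\otimes I$ decrease with $j$. For a product state $\pi$,
$$(P_{j-1}-P_j)\pi=U_j^\dagger\chi_j\otimes\pi_{>j},\qquad\text{where }\chi_j\in\ker V_j\text{ and }\sum_j|\chi_j|^2\le1 .$$
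Hence
$$|\rho^{1/2}(P_{j-1}-P_j)\pi|^2\le\langle\chi_j|\omega_j|\chi_j\rangle\le3\tau|\chi_j|^2.$$
Summing the norms gives $|\rho^{1/2}(I-P_n)\pi|\le\sqrt{3\tau n}=\varepsilon/10$. So replacing $\rho$ by $P_n\rho P_n$ changes each product fidelity by at most $\varepsilon/5$.

Let $\Lambda=V_n(\hat\omega_n-\tau I)V_n^\dagger$. Then $0\preceq\Lambda\preceq W_n\rho W_n^\dagger\preceq\Lambda+2\tau I$. Take
$$\psi=\sum_aW_n^\dagger\Lambda^{1/2}|a\rangle\otimes|a\rangle.$$
This is an MPS of bond dimension at most $1/\tau$, with $|\psi|^2=\operatorname{tr}\Lambda\le1$. The maximum over $y$ equals $\langle\pi|W_n^\dagger\Lambda W_n|\pi\rangle$. The total error is at most $\varepsilon/5+2\tau\le\varepsilon/4$. ∎

### 5.2 Reduction to optimization over a ball

**Theorem 5.2.** Suppose we are given an explicit $\psi$ with $|\psi|\le1$, and $\delta\in(0,1]$. With probability at least $1/2$, we can find a product state $x$ with $|\langle\psi|x\rangle|\ge\sigma-\delta$ in time
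$$\mathrm{poly}(\psi)\exp\big(O(\delta^{-1}\log^6(2/\delta))\big).$$

We may assume $\sigma\ge\delta$, since otherwise any output works. Put $L=68\log(2/\delta)$.

**Lemma 5.3.** Given a root $\varphi$, we can list $\exp(O(L^3/\delta))$ charts, all $3L$-bounded, in time $\mathrm{poly}(\psi)\exp(O(L^3/\delta))$. If $\Delta(\varphi,x)\le L$ for some maximizer $x$, then one listed chart satisfies $\max_{|z|^2\le R}|f_{c,R}(z)|\ge\sigma-\delta$.

*Proof.* Let $\gamma=\delta/(4L)$ and $Q_i=I-\varphi_i\varphi_i^\dagger$. Compute
$$w_i=\Big\langle\psi\Big|\,Q_i\otimes\bigotimes_{j\ne i}(I-Q_j/2)\,\Big|\psi\Big\rangle.$$
These weights are nonnegative, and $\sum_iw_i\le\max_{k\in\mathbb N}k2^{1-k}=1$. Call site $i$ *influential* if $w_i\ge\gamma\delta^2e^{-L}$. There are at most $e^{O(L)}$ influential sites.

List all $3L$-bounded charts of the following form. Choose a set $S$ of at most $L/\gamma$ influential sites. Choose $R$ and the $c_i$ for $i\in S$ to be multiples of $\gamma^2$, and set $c_i=1$ outside $S$. The list has the stated size.

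Choose phases so that $x_i=c_i^*|0\rangle+y_i$ with $c_i^*\ge0$ and $y_i\perp|0\rangle$. Let $a_i=|y_i|^2$, so that $\sum_ia_i\le L$. Since $\langle x_j|(I-Q_j/2)^{-1}|x_j\rangle=1+a_j$, we have $x_jx_j^\dagger\preceq(1+a_j)(I-Q_j/2)$. By (1),
$$\sigma^2a_i=\langle\psi|Q_i\otimes x_{-i}x_{-i}^\dagger|\psi\rangle\le e^Lw_i .$$
Thus $S=\{i:a_i>\gamma\}$ consists of at most $L/\gamma$ influential sites.

On $S$, round $c_i^*$ down to a multiple $c_i$ of $\gamma^2$, and put $z_i=y_i$. Outside $S$, put $c_i=1$ and $z_i=y_i/c_i^*$, so that $|z_i|^2\le2a_i$. Let $R$ be the least positive multiple of $\gamma^2$ that is at least $|z|^2$. Then $R\le2L+\gamma^2$ and $A\le L+2\gamma^2|S|$, so this chart is listed.

We have $X(z)=\prod_{i\notin S}(1+|z_i|^2)^{1/2}\,x'$, where $x'$ is $x$ with the factors in $S$ rounded. Replacing those factors one at a time gives $|x'-x|\le\gamma^2|S|\le\delta/4$.

So $|f_{c,R}(z)|\ge\lambda(\sigma-\delta/4)$, where $\lambda=e^{(A-R)/2}\prod_{i\notin S}(1+|z_i|^2)^{1/2}$. Using $A\ge\sum_{i\in S}|z_i|^2$ and $\log(1+t)\ge t-t^2/2$, we get
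$$2\log\lambda\ge-\gamma^2-\tfrac12\sum_{i\notin S}|z_i|^4\ge-\gamma^2-2\gamma L\ge-\delta .$$
Hence $|f_{c,R}(z)|\ge(1-\delta/2)(\sigma-\delta/4)\ge\sigma-\delta$. ∎

*Proof of Theorem 5.2.* Sample $O(\delta^{-2})$ roots. By Lemma 3.2, with probability at least $0.9$ one of them satisfies the hypothesis of Lemma 5.3.

Let $J=[\,I\ \ iI\,]:\mathbb R^{2m}\to\mathbb C^m$. For each root, each listed chart, and each $\omega$ in a $\delta$-net of the unit circle, consider
$$g(u)=\operatorname{Re}\big(\omega f_{c,R}(\sqrt R\,Ju)\big),\qquad|u|\le1 .$$
One of these polynomials has maximum at least $\sigma-2\delta$.

By Lemma 3.4, $|\nabla g|^2=O(L^3)$ and $\|\nabla^2g\|_{\rm op}^2=O(L^6)$ on the ball. The same lemma gives $|D^3g(u)[v,v,v]|^2\le\langle v^{\otimes3},Mv^{\otimes3}\rangle$, where
$$M=R^3\operatorname{Re}\big((J^\dagger)^{\otimes3}M_3J^{\otimes3}\big)\succeq0,\qquad\operatorname{tr}M=8R^3\operatorname{tr}M_3=O(L^9).$$

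So $g/(CL^{4.5})$ satisfies the hypotheses of Theorem 6.1 below, for an absolute constant $C$. Taking $r=\Theta(L^5/\delta)$ there maximizes $g$ within $\delta$ in time $\mathrm{poly}(\psi)\exp(O(L^6/\delta))$. By (2), the best point found gives a product state with overlap at least $\sigma-3\delta$. Replace $\delta$ by $\delta/3$. ∎

### 5.3 Algorithm, correctness and running time

> **Algorithm 5.4 (Learning the closest product state).**
>
> **Input:** Copies of $\rho$, and $\varepsilon\in(0,1)$.
>
> **Output:** A product state $\pi$ and an estimate of $\mathrm{OPT}$.
>
> **Procedure:**
> 1. Compute $\psi$ by Lemma 5.1.
> 2. For $\delta=\frac12,\frac14,\dots$, run Theorem 5.2 to get a state $x$ with overlap $\alpha$. If $\alpha\ge\delta$, go to step 3. Otherwise, if $8\delta^2\le\varepsilon$, go to step 4.
> 3. Recompute $x$ by whichever has the smaller time bound: Theorem 4.1 with parameters $\alpha$ and $\varepsilon/2$, or Theorem 5.2 with error $\varepsilon/(8\alpha)$.
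> 4. Output $\pi=x_1\otimes\cdots\otimes x_n$ and the number $|\langle\psi|x\rangle|^2$.

*Proof of Theorem 1.2.* Amplify the $O(\log(2/\varepsilon))$ classical calls so that all steps succeed with probability at least $0.99$. Assume that they do. Then $|\sigma^2-\mathrm{OPT}|\le\varepsilon/4$.

*Correctness.* If step 3 is skipped, then $\sigma<2\delta$, so $\sigma^2<\varepsilon/2$. Otherwise $\alpha\le\sigma\le2\alpha$, and an overlap error of $\varepsilon/(8\alpha)$ costs at most $\varepsilon/2$ in squared overlap. In every case, $|\langle\psi|x\rangle|^2\ge\sigma^2-\varepsilon/2$. Both output guarantees now follow from Lemma 5.1.

*Running time.* Consider the last $\delta$ used in step 2. Either it equals $1/2$, or the loop did not stop at $2\delta$. In both cases $\sigma\le4\delta$ and $32\delta^2\ge\varepsilon$, so $\delta=\Omega(\sqrt\eta)$.

The exponent in the cost of step 2 is therefore $O(\eta^{-1/2}\log^6(2/\eta))$. Since $\eta\ge\varepsilon$, this is at most a constant times each term of the claimed minimum. If step 3 is reached, then $\delta\le\alpha\le\sigma$, so $\alpha=\Theta(\sqrt\eta)$. Its two options give the two terms.

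The worst-case bound follows from $\min\{a,b\}\le a^{1/3}b^{2/3}$. ∎

## 6 Polynomial optimization

Let $\mathbb B$ be the unit ball of $\mathbb R^m$.

**Theorem 6.1.** Let $g$ be a real polynomial with $|\nabla g|\le1$ and $\|\nabla^2g\|_{\rm op}\le1$ on $\mathbb B$. Suppose we are given $M\succeq0$ on $(\mathbb R^m)^{\otimes3}$ with $\operatorname{tr}M\le1$ and
$$|D^3g(x)[u,u,u]|^2\le\langle u^{\otimes3},Mu^{\otimes3}\rangle\qquad\text{for all }x\in\mathbb B,\ u\in\mathbb R^m.$$
For any integer $r\ge2$, with probability at least $0.9$ we can find $x\in\mathbb B$ with
$$g(x)\ge\max_{\mathbb B}g-O(\sqrt{\log r}/r).$$
This takes $\mathrm{poly}(m)\,r^{O(r)}$ operations and evaluations of $g$, $\nabla g$ and $\nabla^2g$.

By adding unused variables, we may assume $m\ge3r$.

### 6.1 A seminorm controlling the cubic term

We use the noncommutative Khintchine inequality [LP91], in the following form (see [vH17]). For real symmetric matrices $A_j$, independent standard real Gaussians $\xi_j$, and an integer $p\ge1$,
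$$\mathbb E\operatorname{tr}\Big(\sum_j\xi_jA_j\Big)^{2p}\le(2p)^p\operatorname{tr}\Big(\sum_jA_j^2\Big)^p. \tag{4}$$

Let $M^{(12)}$, $M^{(2)}$ and $M^{(3)}$ be the marginals of $M$ on the indicated tensor factors. Let $H$ be the span of the eigenvectors of $M^{(2)}+M^{(3)}$ with eigenvalue above $1/r$. Then $\dim H\le2r$.

Let $V=H^\perp$, with projector $P$. Obtain $G$ from $M^{(12)}$ by capping its eigenvalues at $1/r$. Define a seminorm by
$$\|u\|_*=\max_{|v|\le1}\big|G^{1/2}(u\otimes Pv)\big|.$$
This is the operator norm of a matrix that is linear in $u$, so we can compute it and its subgradients. Also $\|u\|_*\le|u|$.

**Lemma 6.2.**

(a) For $u\in V$, we have $|M^{1/2}u^{\otimes3}|\le\sqrt2\,\|u\|_*|u|^2$.

(b) If $\xi$ is a standard Gaussian on any subspace, then $\mathbb E\|\xi\|_*=O(\sqrt{(\log r)/r})$.

*Proof.* (a) Write $u\otimes u=y+y'$, where $y$ is the projection onto the eigenvectors of $M^{(12)}$ with eigenvalue at most $1/r$. Since $M\succeq0$,
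$$|M^{1/2}(y\otimes u)|^2\le|u|^2\langle y,M^{(12)}y\rangle,\qquad|M^{1/2}(y'\otimes u)|^2\le|y'|^2\langle u,M^{(3)}u\rangle\le\frac{|y'|^2|u|^2}r .$$
The two bounds sum to $|u|^2|G^{1/2}(u\otimes u)|^2\le|u|^4\|u\|_*^2$. Now use $|a+b|^2\le2|a|^2+2|b|^2$.

(b) Let $(e_j)$ be an orthonormal basis of the subspace, and let $X_j=G^{1/2}(e_j\otimes P)$. Then $\|\xi\|_*=\|\sum_j\xi_jX_j\|_{\rm op}$, and
$$\sum_jX_jX_j^{\mathsf T}\preceq G,\qquad\sum_jX_j^{\mathsf T}X_j\preceq P(\operatorname{tr}_1G)P\preceq PM^{(2)}P .$$
Both sums have operator norm at most $1/r$ and trace at most $1$. Applying (4) to $A_j=\begin{pmatrix}0&X_j\\X_j^{\mathsf T}&0\end{pmatrix}$ gives $\mathbb E\|\xi\|_*^{2p}\le2r(2p/r)^p$. Take $p=\lceil\log 2r\rceil$. ∎

### 6.2 The algorithm

For a subspace $W$ of dimension at most $2r$, fix an orthonormal basis. Let $\mathcal N(W)$ be the set of points of $\mathbb B\cap W$ whose coordinates are multiples of $1/(2r^2)$. It has $r^{O(r)}$ points. Rounding toward zero sends any point of $\mathbb B\cap W$ into $\mathcal N(W)$, moves it by at most $1/r$, and does not increase its norm.

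> **Algorithm 6.3 (One trial).**
>
> **Input:** $g$, $M$ and $r$.
>
> **Output:** The recorded point with the largest value of $g$.
>
> **Procedure:** Draw $\xi\sim N(0,P/r)$. For each $h\in\mathcal N(H)$, let $\mathbb B_h=\mathbb B\cap(h+V)$ and do the following.
> 1. Find $x_0\in\mathbb B_h$ minimizing $\|x_0-h-\xi\|_*$ within $1/r$.
> 2. Let $q$ be the quadratic Taylor polynomial of $g$ at $x_0$. Put $\ell(x)=q(x)-\|x-x_0\|_*$.
> 3. Compress $\nabla^2g(x_0)$ to $V$. Let $E$ be the span of its top $r$ eigenvectors and $\lambda_r$ its $r$th largest eigenvalue. Put $\lambda=\max\{\lambda_r,0\}$.
> 4. For each $e\in\mathcal N(E)$ with $|h+e|\le1$:
>    - Find $y\in\mathbb B\cap\big(h+e+(V\cap E^\perp)\big)$ maximizing $\ell(y)+\frac\lambda2(1-|y|^2)$ within $1/r$.
>    - Draw $v$ uniformly from the sphere of radius $\sqrt{1-|y|^2}$ in $E\cap y^\perp$.
>    - Record $y$, $y+v$ and $y-v$.

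*Proof of Theorem 6.1.* The objective in step 1 is convex. The objective in step 4 is concave, because the Hessian of $q$ is at most $\lambda$ on $V\cap E^\perp$. Both objectives are $O(1)$-Lipschitz, and both domains are Euclidean balls of radius at most $1$. The projected subgradient method solves each problem in $O(r^2)$ steps. A trial therefore costs $\mathrm{poly}(m)\,r^{O(r)}$.

Put $\beta=\sqrt{\log r}/r$, and note that $1/r=O(\beta)$. Take a maximizer of $g$ and round its $H$-component to $h\in\mathcal N(H)$. This gives $x^*\in\mathbb B_h$ with $g(x^*)\ge\max_{\mathbb B}g-1/r$.

*Finding the cell.* By Lemma 6.2(b) and Markov's inequality, there is a constant $C$ such that $K=\{u\in V:\|u\|_*\le C\beta\}$ contains $\xi$ with probability at least $1/2$. Let $a=Px^*$. Since $K$ is symmetric,
$$\Pr[\xi\in a+K]=e^{-r|a|^2/2}\,\mathbb E\big[\mathbf 1_K(\xi)\cosh(r\langle a,\xi\rangle)\big]\ge\tfrac12e^{-r/2}.$$
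Assume that this event occurs. Then $\|x^*-h-\xi\|_*\le C\beta$, and hence $\|x^*-x_0\|_*=O(\beta)$.

*The quadratic approximation.* For $x\in\mathbb B_h$, the vector $x-x_0$ lies in $V$ and has length at most $2$. Taylor's theorem and Lemma 6.2(a) give
$$|g(x)-q(x)|\le\tfrac{4\sqrt2}{6}\|x-x_0\|_*\le\|x-x_0\|_* .$$
Thus $\ell\le g$ on $\mathbb B_h$, and $\ell(x^*)\ge g(x^*)-O(\beta)$.

Round the $E$-component of $x^*$ to $e\in\mathcal N(E)$. The resulting point is feasible in step 4, and $\ell$ is $4$-Lipschitz on $\mathbb B$. So the point $y$ found for this $e$ satisfies
$$\ell(y)+\tfrac\lambda2(1-|y|^2)\ge\max_{\mathbb B}g-O(\beta). \tag{5}$$

*Spending the unused norm.* If $\lambda=0$, then (5) shows that $y$ is good enough. Otherwise $\lambda=\lambda_r$. Both points $y\pm v$ lie in $\mathbb B_h$, and since $v\in E$,
$$\tfrac12\big(q(y+v)+q(y-v)\big)\ge q(y)+\tfrac\lambda2(1-|y|^2).$$
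For one of the two signs, (5) therefore gives
$$g(y\pm v)\ge\ell(y\pm v)\ge\max_{\mathbb B}g-O(\beta)-\|v\|_*.$$

The subspace $E\cap y^\perp$ has dimension at least $r-1$. A standard Gaussian in it has expected length $\Omega(\sqrt r)$, and its length is independent of its direction. Lemma 6.2(b) thus gives $\mathbb E\|v\|_*=O(\beta)$. So $\|v\|_*=O(\beta)$ with probability at least $1/2$.

A trial succeeds with probability at least $\frac14e^{-r/2}$, and $O(e^{r/2})$ trials suffice. ∎

## 7 Hardness

For a homogeneous polynomial $q$ on $\mathbb C^m$, let $T_q$ be its symmetric coefficient tensor. Put $\|q\|_F=|T_q|$ and $\|q\|=\max_{|v|=1}|q(v)|$. Banach's theorem [Ban38] states that $\|q\|$ equals the spectral norm $\sigma(T_q)$.

**Lemma 7.1.** Let $q$ be a form of degree $k\in\{3,4\}$ on $\mathbb C^m$ with $\|q\|_F\le m$. Let $a\in[0,1]$ and $\gamma\in(0,1]$. There is an efficiently preparable state on $\mathrm{poly}(m/\gamma)$ qubits with $\mathrm{OPT}=\Omega(1/m)$ and the following property. For some $\varepsilon=\Theta(\gamma m^{-3/2})$, solving Problem 1.1 on this state distinguishes $\|q\|\le a$ from $\|q\|\ge a+\gamma$.

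*Proof. Padding.* On $\mathbb C\times\mathbb C^m\times\mathbb C^m$, define
$$p(t,v,w)=t^{k-2}\,v\cdot w+q(v)/\sqrt m.$$
The two terms share no monomial, so $\|p\|_F^2\le2m$. The direction and phase of $w$ are free. Hence $\|p\|=\phi(\|q\|/\sqrt m)$, where
$$\phi(y)=\max\{t^{k-2}bc+yb^k:\ t,b,c\ge0,\ t^2+b^2+c^2=1\}.$$

The function $\phi$ is convex, and $\phi(0)$ is a positive constant. The maximizer at $y=0$ has $b^2=1/k$, so all slopes of $\phi$ on $[0,\infty)$ are at least $k^{-k/2}$.

The unit vector $T=T_p/\|p\|_F$ therefore has $\sigma(T)^2=\Omega(1/m)$. In the two cases, $\sigma(T)^2$ lies on opposite sides of a computable interval of length $\Omega(\gamma m^{-3/2})$.

*Encoding in qubits.* Take $2m+1$ blocks of $K$ qubits. Let $\mathcal J$ be the isometry that sends the $j$th basis vector to the uniform superposition of the weight-one strings supported in block $j$.

Let $v$ be a unit vector, and let $z_l$ be the amplitudes of $\mathcal Jv$. Then $|z|=1$ and $|z_l|\le K^{-1/2}$. The product state $\pi\propto\bigotimes_l(|0\rangle+z_l|1\rangle)$ satisfies $\mathcal J^\dagger\pi=\lambda v$ with $\lambda\ge e^{-1/2}$.

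Conversely, take any product state $\pi$. Put $s_l=|\langle1|\pi_l\rangle|$ and $\mu=\sum_ls_l^2$. Then
$$|\langle\mathcal Jv|\pi\rangle|\le e^{-\mu/2}\sum_l|z_l|s_l(1+s_l^2)\le e^{-\mu/2}\Big(\sqrt\mu+\frac\mu{\sqrt K}\Big)\le e^{-1/2}+K^{-1/2}.$$
So $|\mathcal J^\dagger\pi|\le e^{-1/2}+K^{-1/2}$.

Together, these bounds show that the state $\mathcal J^{\otimes k}T$ has $\mathrm{OPT}=e^{-k}\sigma(T)^2(1+O(K^{-1/2}))$. Taking $K$ to be a large constant times $m^3/\gamma^2$ preserves the gap. This state has polynomially many nonzero amplitudes, so it can be prepared efficiently. Computing the fidelity of the learner's output estimates $\mathrm{OPT}$ within $\varepsilon$ and separates the two cases. ∎

*Proof of Theorem 1.3.* (a) Take a graph with $m$ vertices and clique number $\omega$, and let $q=\sum_{\{i,j\}\text{ an edge}}v_i^2v_j^2$. Then $\|q\|_F\le m$, and the Motzkin–Straus theorem [MS65] gives $\|q\|=\frac12(1-1/\omega)$.

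Apply Lemma 7.1 with $\gamma=1/(2m^2)$ at each possible threshold. The assumed learner then computes $\omega$ in quantum time $2^{o(m)}$. By [IPZ01], a subexponential algorithm for clique, measured in vertices, gives one for 3-SAT, measured in variables. This contradicts quantum ETH.

(b) Let $q$ be a nonzero cubic form, and assume $\gamma\le1$. Each of the $m^2$ fibers of $T_q$ has length at most $\|q\|$, so $\|q\|\le\|q\|_F\le m\|q\|$. Scale $q$ so that $\|q\|_F=m$. Then $1\le\|q\|\le m$.

Apply Lemma 7.1 with $a=1$ to $q/(1+\gamma)^j$, for $j=0,\dots,\lceil\log_{1+\gamma}m\rceil$. The answers determine $\|q\|$ within a factor $1+O(\gamma)$. Each call has $\varepsilon=\Theta(m^{-3/2})$ and takes time $2^{O(m^{3c/2})}$. Rescaling $\gamma$ completes the proof. ∎
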